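# A Trade-off Theorem for Ranking Policies in the Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition method solves convex quadratic programs with $k$ equality constraints if every set of $k+1$ variables receives a suitable continuous score and a set of highest score is taken as the working set. Policies used in practice instead score single variables or pairs and unite the winners of a few rankings. We ask how large the working sets of a convergent policy must be when only sets of at most $p$ variables are scored and ties are broken arbitrarily. The answer is bounded independently of the number of variables, but it is exponential in $k$. For $p=1$ it lies between $2^{k/2}/9$ and $2^k$. For $p$ up to about $\sqrt k$, its logarithm equals $k/p$ up to logarithmic factors. The lower bounds come from a fixed point argument and the upper bounds from continuous versions of Carathéodory's theorem.

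## 1 Introduction

The decomposition method minimizes a convex quadratic function subject to $k$ linear equations and box constraints by repeatedly optimizing over a small working set of variables. List and Simon [11] proved that it converges whenever the working set $I$ maximizes a "sparse witness of suboptimality" $C_I(x)$, and they constructed such a witness for $|I|\le k+1$. A witness judges a working set as a whole. Many policies for support vector machines (SVMs), where $k=1$, are simpler: they sort the variables and take the top entries.

*Example 1.* Let $y\in\{-1,1\}^m$ and consider the SVM problem

$$\min_x \frac12x^\top Qx-\sum_{i=1}^m x_i\quad\text{s.t.}\quad y^\top x=0,\ 0\le x_i\le 1 .\tag{1}$$

Write $g$ for the gradient at $x$. The policies in [6, 7] take the top entries of two lists that are sorted by $\pm y_ig_i$. The policy of Schölkopf and Smola [16], as described in [11, Section 5], uses one list. It takes the $q$ largest terms of the duality gap

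$$\min_\beta\sum_{i=1}^m x_i\max\{0,g_i-\beta y_i\}+(1-x_i)\max\{0,\beta y_i-g_i\}.$$

Its convergence is left open in [11], and in this form it can fail. Suppose that the positive labels are in the minority and that there are at least $q$ of them. At $x=\mathbf 0$ the unique minimizer is $\beta=1$, so only the positive labels have nonzero terms. All selected variables then have the same label, and none of them can move.

Can this defect be removed by better scores? If several lists are needed, do about $k+1$ of them suffice for $k$ equations? Does it help to rank pairs or triples?

To treat these questions together, we let a policy keep any number of rankings of the sets of at most $p$ variables. The scores are arbitrary continuous functions of the current solution and the gradient. The working set is the union of a prescribed number of top entries from each ranking. As in [11], convergence is required however ties are broken. Let $q(k,p)$ be the smallest working set size with which such policies can handle every system of $k$ equations. It follows from [11] that $q(k,k+1)=k+1$. For $p\le k$ it is not obvious that $q(k,p)$ is finite. We prove that

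$$2^{k/2}/9\ \le\ q(k,1)\ \le\ 2^k\tag{2}$$

and that, with absolute constants $c_0,c_1,c_2>0$,

$$c_1\,\frac{k}{p\ln(4p)}\ \le\ \ln q(k,p)\ \le\ c_2\,\frac{k\ln k}{p}.\tag{3}$$

The upper bound in (3) holds for all $k\ge2$ and $p\le k$. The lower bound holds for $p\ln(4p)\le c_0\sqrt k$. Thus $\ln q(k,p)=k^{1-\alpha+o(1)}$ for $p=\lceil k^\alpha\rceil$ and $0\le\alpha<1/2$. We also show that no choice of scores rescues a single list of variables: for $k=1$ it may have to select more than half of them.

Earlier work on general equality constraints [9, 12, 18, 3] selects the variables of a working set jointly, through an auxiliary optimization problem. Simon [17] studies the cost of maximizing the witness from [11], and List [10] characterizes the problems for which working pairs suffice. Rules that choose a pair adaptively [5], or several pairs for parallel processing [13], concern $k=1$. We know of no previous upper or lower bound on $q(k,p)$ for general $k$ and $p\le k$, apart from the trivial bound $q(k,p)\ge k+1$.

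The closest results come from discrete geometry. Yao and Yao [19] (see also [8]) partition a measure on $\mathbb R^k$ into $2^k$ convex parts of equal mass so that every hyperplane avoids one part. Roldán-Pensado and Soberón [15] show that $\Omega(2^{k/2})$ parts are needed. Our proof of (2) adapts the recursion of [19] and uses the same kind of spherical estimate as [15]. The main differences are as follows:

- A policy is under no obligation to use parts of large mass. We derive such an obligation from continuity alone.
- Our selections must work exactly for finite and possibly degenerate sets of vectors.
- The trade-off (3) requires different constructions for both bounds.

Our results concern the trade-off between simplicity and generality raised at the end of [11]. They show that rankings of variables or pairs extend to all convex quadratic programs, but only with exponentially large working sets. The lower bounds make no assumption about the cost of computing the scores, and the upper bounds ignore this cost.

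## 2 Definitions and Basic Facts

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $A_i$ for the $i$-th column of $A$. The distance to the empty set is defined to be $1$. We use the theorems of Carathéodory, Kakutani and John and the inequalities of Brunn–Minkowski, Hoeffding and Pinsker in their textbook forms.

### 2.1 Frames and Improving Sets

We consider problems of the form

$$\min_x f(x)=\frac12x^\top Qx+w^\top x\quad\text{s.t.}\quad Ax=b,\ l\le x\le r,$$

where $Q$ is positive semi-definite, $A\in\mathbb R^{k\times m}$, and the feasibility region $R$ is non-empty. The data $(Q,A,b,l,r)$ form the *frame* of the problem. A *state* is a pair $(x,g)\in R\times\mathbb R^m$. Every state has the form $(x,\nabla f(x))$ for exactly one $w$.

A set $I\subseteq[m]$ is *improving* at $(x,g)$ if some $x'\in R$ agrees with $x$ outside $I$ and satisfies $g^\top(x'-x)<0$. By convexity, this means that $x$ is not optimal for the subproblem with working set $I$. The state is *non-optimal* if $[m]$ is improving.

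### 2.2 Ranking Policies

Fix a frame and an integer $p\ge1$. A *piece* is a non-empty subset of $[m]$ of size at most $p$. A *ranking* assigns to each piece $F$ a continuous function $c_F:R\times\mathbb R^m\to\mathbb R$, called its score.

A *ranking policy of arity $p$* consists of finitely many rankings $c^t$, each with a quota $n_t$ between $1$ and the number of pieces. At a given state, it takes $n_t$ pieces of highest score from each ranking $c^t$, with ties broken arbitrarily. The union of these pieces is an *output*. The policy has *size at most $q$* if all its outputs have at most $q$ elements. It is *sound* if every output at every non-optimal state is improving.

We define $q(k,p)$ as the least $q$ such that every frame with $k$ equations has a sound ranking policy of arity $p$ and size at most $q$. The scores may depend on the frame in any way, and the number of rankings is not restricted.

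### 2.3 Soundness and Convergence

A *$q$-sparse witness of suboptimality* [11] is a family of functions $C_I:R\to[0,\infty)$, $|I|\le q$, with the following properties:

- **(C1)** Each $C_I$ is continuous.
- **(C2)** $C_I(x)=0$ if $I$ is not improving at $(x,\nabla f(x))$.
- **(C3)** If $x$ is not optimal, then some $C_I(x)$ is positive.

Assume that all principal submatrices of $Q$ of order at most $q$ are positive definite. Theorem 1 of [11] then states that all limit points are optimal if each working set maximizes $C_I$ at the current solution. Section 4 of [11] provides continuous functions $G_I\ge0$ that are positive exactly where $I$ is improving.

**Lemma 1.** *Under this assumption on $Q$, the following are equivalent for a ranking policy of size at most $q$:*

1. *The policy is sound.*
2. *For every $w$ there is a $q$-sparse witness whose maximizers at each non-optimal $x$ are exactly the outputs of the policy.*
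3. *For every $w$, every run of the decomposition method with this policy has only optimal limit points.*

*Proof.* Assume 1 and fix $w$. The set $S_I$ of all $x$ at which $I$ is an output is closed. Put

$$h(x)=\min_{|I|\le q}\bigl(G_I(x)+\operatorname{dist}(x,S_I)\bigr),\qquad C_I(x)=\frac{\min\{G_I(x),h(x)\}}{1+\operatorname{dist}(x,S_I)} .$$

Conditions (C1) and (C2) are clear. If $x$ is not optimal, then soundness gives $h(x)>0$. In this case $C_I(x)=h(x)$ for $x\in S_I$ and $C_I(x)<h(x)$ otherwise. This proves 2, and 2 implies 3 by the theorem just quoted. If 1 fails, then for a suitable $w$ some run stays at a non-optimal point forever. □

From now on we deal only with soundness, a notion in which $Q$ plays no role.

## 3 Analysis of Ranking Policies

This section is concerned with lower bounds. The idea is to make a variable expensive as soon as the policy favors it. At a fixed point of this interaction, each ranking either selects expensive variables or is undecided among many pieces. In the second case we can resolve the ties so that the columns of all remaining selected variables lie strictly on one side of a hyperplane through the origin. No improvement is then possible.

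### 3.1 Equilibria between Scores and Costs

We use the following observation twice. If $z$ maximizes $\sum_Fc_Fz_F$ subject to $0\le z_F\le1$ and a fixed value of $\sum_Fz_F$, then

$$z_F>0\ \text{ and }\ z_{F'}<1\quad\Longrightarrow\quad c_F\ge c_{F'} .\tag{4}$$

The case of a single list shows the argument in its simplest form.

**Lemma 2.** *Consider the constraints of (1) with $m/2$ labels of each sign. A sound policy of arity 1 with only one ranking has quota larger than $m/2$.*

*Proof.* Let $Z$ be the set of all $z\in[0,1]^m$ whose entries sum to $(m-1)/2$ in each of the two classes. Choose a continuous function $\gamma\ge-1$ with $\gamma=-1$ on $[0,1-1/m]$ and $\gamma(1)=1$. Put $g(z)_i=\gamma(z_i)$. By Kakutani's theorem, some $z\in Z$ maximizes $z'\mapsto\sum_ic_{\{i\}}(\mathbf 0,g(z))z'_i$ over $Z$. Let $g=g(z)$.

Each class contains an index with $z_i\le1-1/m$, so $(\mathbf 0,g)$ is non-optimal. All $z_i$ are positive. By (4), the indices with $z_i<1$ have the lowest score within their class. In one of the classes, they therefore have the lowest score overall. If the quota is at most $m/2$, some output avoids these indices. In this output $g_i=1$ on that class and $g_i\ge-1$ on the other, so it is not improving. □

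For the general case, call a frame *$s$-regular* if $b=\mathbf 0$, the box is $[0,1]^m$, and the columns of $A$ can be partitioned into blocks of size $s$, each with sum $\mathbf 0$. A distribution $\pi$ on pieces is *$\Lambda$-spread* if $\Pr_{F\sim\pi}[i\in F]\le\Lambda/m$ for all $i$. A vector $\theta\in\mathbb R^k$ *defeats* $\pi$ if the support of $\pi$ contains a piece $F$ with $\theta^\top A_i>0$ for all $i\in F$.

**Lemma 3.** *Consider an $s$-regular frame with $m\ge10qs$. Suppose that there is a random vector $\theta$ that defeats each fixed $10qs$-spread distribution with probability larger than $1-1/(4q)$. Then every ranking policy of arity $p$ and size at most $q$ has a non-improving output at some non-optimal state $(\mathbf 0,g)$.*

*Proof.* Let $\eta$ be the smallest positive coordinate of a vertex of the polytope $V=\{v\ge\mathbf 0: Av=\mathbf 0,\ \sum_iv_i=1\}$. Put $\kappa=5qs/m\le1/2$. Choose a continuous function $\gamma\ge-1$ that equals $-1$ on $[0,\kappa/2]$ and $2/\eta$ on $[\kappa,\infty)$.

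Let $Z$ be the set of all arrays $z=(z^t_F)$ with $0\le z_F^t\le1$ and $\sum_Fz^t_F=n_t$ for each $t$. Define

$$\lambda_i(z)=\sum_t\sum_{F\ni i}z^t_F,\qquad g(z)_i=\gamma(\lambda_i(z)).$$

Map $z$ to the set of maximizers of $z'\mapsto\sum_{t,F}c^t_F(\mathbf 0,g(z))\,z'^{\,t}_F$ over $Z$. This correspondence has a closed graph and non-empty convex values, so it has a fixed point $z$. Write $g$ and $\lambda_i$ for the values at $z$, and call $z_F^t$ the mass of $F$ in ranking $t$. By (4), the following holds:

$(*)$ Any $n_t$ pieces of positive mass that include all pieces of mass 1 are a legal choice for ranking $t$ at $(\mathbf 0,g)$.

We first show that

$$\sum_{i=1}^m\min\{1,\lambda_i\}\le2q .\tag{5}$$

In ranking $t$, take the pieces of mass 1, say $a_t$ of them. Then draw $n_t-a_t$ times independently from the other pieces, with probabilities proportional to their masses. If there are repetitions, fill up the quota with further pieces of positive mass. Do this independently for all $t$. By $(*)$ the union is an output, and it misses $i$ with probability at most $e^{-\lambda_i}$. Hence $q\ge\sum_i(1-e^{-\lambda_i})$, which implies (5).

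By (5), at most $4q/\kappa<m/s$ indices have $\lambda_i>\kappa/2$. Some block therefore has $g_i=-1$ throughout, and $(\mathbf 0,g)$ is non-optimal.

Call an index *dead* if $\lambda_i\ge\kappa$, and call a piece dead if all its elements are. Other indices and pieces are *live*. A live piece has mass less than $1/2$, so all pieces of mass 1 are dead. Suppose that ranking $t$ has $b_t$ dead pieces of positive mass.

- If $b_t\ge n_t$, we select $n_t$ of them, including those of mass 1.
- If $b_t<n_t$, we select all of them. The live pieces have total mass at least $n_t-b_t$, so we can greedily form $n_t-b_t$ disjoint groups of live pieces, each of mass in $[1/2,1)$.

By $(*)$, selecting one piece of positive mass from each group completes an output.

The total mass of the live pieces in all rankings is at most $\sum_{i\text{ live}}\lambda_i\le2q$, so there are at most $4q$ groups. From a group, draw a piece with probability proportional to its mass and delete its dead elements. The result contains any given index with probability at most $2\kappa$, so its distribution is $10qs$-spread. By the union bound, some $\theta$ defeats all these distributions. We obtain an output $I$ with $\theta^\top A_i>0$ for every live $i\in I$.

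Let $v$ be a vertex of $V$ with support in $I$. Since $\theta^\top Av=0$, its support contains a dead index. Thus $g^\top v\ge(2/\eta)\eta-1>0$. Every feasible point with support in $I$ is a non-negative combination of such vertices, so $I$ is not improving. □

### 3.2 Two Families of Hard Frames

**Lemma 4.** *If $p=1$ and $1\le q<2^{k/2}/9$, then some 2-regular frame with $k$ equations satisfies the assumptions of Lemma 3.*

*Proof.* Choose $\epsilon>0$ with $80q^2(1+\epsilon)^k<2^k$. Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^k$. Partition the sphere, up to a null set, into $m\ge20q$ cells of equal measure and diameter at most $\epsilon$, arranged in antipodal pairs. Take one column from each cell, with opposite columns in opposite cells.

Let $\pi$ be $20q$-spread, and let $S$ be the closure of the union of the cells in its support. Then $\sigma(S)\ge1/(20q)$. Let $U$ be the set of unit vectors that do not defeat $\pi$. We have $\theta^\top u\le\epsilon$ for $\theta\in U$ and $u\in S$.

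We now argue as in [2]. Let $\tilde S$ and $\tilde U$ consist of the segments from the origin to the points of $S$ and $U$, respectively. The set $(\tilde S+\tilde U)/2$ lies in the ball of radius $\sqrt{(1+\epsilon)/2}$. The Brunn–Minkowski inequality gives $\sigma(S)\sigma(U)\le((1+\epsilon)/2)^k$. Hence $\sigma(U)<1/(4q)$, and we may take $\theta\sim\sigma$. □

For $p\ge2$ this frame does not meet the assumptions of Lemma 3, because a piece may consist of two opposite columns. We turn to a combinatorial construction.

The variables are now indexed by the words $a\in[s]^L$, so $m=s^L$. For each position $j\in[L]$ and each symbol $\xi<s$ we impose the equation

$$\sum_{a:\,a_j=\xi}x_a=\sum_{a:\,a_j=s}x_a .\tag{6}$$

With the box $[0,1]^m$ this frame is $s$-regular. Its blocks are the orbits under adding $1$ modulo $s$ to all symbols of a word.

For every word $\tau$, the function

$$a\mapsto|\{j:a_j=\tau_j\}|-L/s\tag{7}$$

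lies in the row space of $A$. Indeed, the rows for position $j$ span all functions of $a_j$ with mean zero. Choose $\theta_\tau$ so that (7) equals $\theta_\tau^\top A_a$.

**Lemma 5.** *Let $L\ge s\ge128\,p\ln(2s)$, and let $\pi$ be $e^{L/32}$-spread. If $\tau$ is a uniformly random word, then $\theta_\tau$ defeats $\pi$ with probability at least $1-e^{-L/16}$.*

*Proof.* List a random piece $F\sim\pi$ as $(X^1,\dots,X^p)$, with repetitions if necessary. We want an outcome in which each $X^i$ agrees with $\tau$ in $\lfloor L/s\rfloor+1$ positions. The total number of required agreements is

$$T=p(\lfloor L/s\rfloor+1)\le\frac{2pL}{s}\le\frac{L}{64\ln(2s)} .$$

We reveal symbols of $\tau$ in at most $h=\lceil L/2\rceil$ trials. Throughout, we maintain an event $E$ concerning $F$ that guarantees the agreements recorded so far. Initially $E$ is the sure event. Each recorded agreement will reduce its probability by a factor of at most $2s$.

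In a trial, take an $i$ for which $X^i$ still needs agreements. Conditionally on $E$, each value of $X^i$ has probability at most $e^{L/32}(2s)^Ts^{-L}\le e^{L/16}s^{-L}$. Subadditivity of the entropy $H$, taken with natural logarithms, yields

$$\sum_{j=1}^L\bigl(\ln s-H(X^i_j\mid E)\bigr)\le L/16 .$$

At least $L/2$ positions are unrevealed, so one of them, say $j$, contributes at most $1/8$. By Pinsker's inequality, the conditional distribution of $X^i_j$ has total variation distance at most $1/4$ from the uniform distribution. Consequently, at least $s/2$ symbols have conditional probability at least $1/(2s)$.

Now reveal $\tau_j$. If it is one of these symbols, the trial succeeds: we replace $E$ by $E\cap\{X^i_j=\tau_j\}$ and record an agreement. Otherwise $E$ is unchanged.

Each trial succeeds with probability at least $1/2$, whatever happened before. Since $T\le h/4$, Hoeffding's inequality bounds the probability of obtaining fewer than $T$ successes by $e^{-h/8}\le e^{-L/16}$. After $T$ successes, $E$ still has positive probability. For every piece in $E$, the function (7) is positive on all its words. □

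### 3.3 The Lower Bound

**Theorem 1.** *For every $k\ge1$ we have $q(k,1)\ge2^{k/2}/9$. If $s=\lceil1024\,p\ln(4p)\rceil$ and $k\ge s^2$, then*

$$q(k,p)>\exp\bigl(\lfloor k/s\rfloor/64\bigr).$$

*The second bound already holds for frames with $A\in\{-1,0,1\}^{k\times m}$. In both bounds $Q$ may be the identity matrix.*

*Proof.* The first bound follows from Lemmas 3 and 4.

For the second, put $L=\lfloor k/s\rfloor\ge s$ and pad the system (6) with zero rows until it has $k$ equations. Since $2s\le(4p)^8$, we have $s\ge128\,p\ln(2s)$. In particular, $L/64\ge2\ln(2s)\ge\ln(10s)$. If $1\le q\le e^{L/64}$, it follows that $10qs\le e^{L/32}\le m$ and $e^{-L/16}<1/(4q)$. By Lemmas 5 and 3, no policy of size at most $q$ is sound. □

Some condition on ties is unavoidable: with constant scores and coordinated tie-breaking, every selection rule would be a ranking policy. The failures found above are not confined to exact ties, however. Adding arbitrarily small constants to the scores makes the bad output in Lemma 3 the only output. Since the cost inequalities in that proof are strict, the perturbed policy is stuck at $x=\mathbf 0$ for an open set of vectors $w$. The lower bound can also be stated without any reference to scores or continuity.

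**Corollary 1.** *Let the frame and $q$ satisfy the assumptions of Lemma 3. Suppose that each of $n\le q/p$ processors selects a piece by an arbitrary deterministic rule, applied to $x$ and its own copy of the gradient. Then there is a non-optimal state $(\mathbf 0,g)$ with the following property. For every $\epsilon>0$, there are copies within distance $\epsilon$ of $g$ for which the union of the selected pieces is not improving at $(\mathbf 0,g)$.*

*Proof.* Let $U^t_F$ be the set of gradients for which processor $t$ selects $F$ at $x=\mathbf 0$. Apply Lemma 3 to the scores $c^t_F(x,g)=-\operatorname{dist}(g,U^t_F)$ with quotas 1. A piece has the top score exactly when $g$ lies in the closure of $U^t_F$. □

## 4 Sound Ranking Policies

In this section we construct sound policies whose size does not depend on $m$. We first reduce the task to a selection problem for convex hulls and then solve that problem in two ways.

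### 4.1 Selectors

Let $v_1,\dots,v_{2m}$ be the vectors $A_1,\dots,A_m,-A_1,\dots,-A_m$, and let

$$D=\Bigl\{d\ge\mathbf 0:\ \sum_id_i=1,\ \sum_id_iv_i=\mathbf 0\Bigr\}.$$

Call $S\subseteq[2m]$ *balanced* if $\mathbf 0\in\operatorname{conv}\{v_i:i\in S\}$. Consider relatively open sets $O^t_F\subseteq D$, indexed by $t\in[n]$ and the non-empty sets $F\subseteq[2m]$ of size at most $p$. Call $t$ *active* at $d$ if $d\in O_F^t$ for some $F$. The sets form a *selector of length $n$* if the following conditions hold for all $d\in D$:

- **(S1)** If $d\in O^t_F$, then $F\subseteq\operatorname{supp}d$.
- **(S2)** If a set $F_t$ with $d\in O^t_{F_t}$ is chosen for every active $t$, then the union of the $F_t$ is balanced.

**Lemma 6.** *A selector of length $n$ yields a sound ranking policy of arity $p$ and size at most $pn$.*

*Proof.* Let $e=e(x,g)$ be such that $x+e$ is the Euclidean projection of $x-g$ onto $R$. The map $e$ is continuous, and it is nonzero exactly at the non-optimal states. The Karush–Kuhn–Tucker conditions for the projection provide $\beta\in\mathbb R^k$ such that

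$$e_i\ne0\quad\Longrightarrow\quad e_i(g_i-\beta^\top A_i)\le-e_i^2<0 .\tag{8}$$

For $e\neq\mathbf 0$, the positive and negative parts of $e$ give a point $d=(e^+,e^-)/\|e\|_1\in D$.

A balanced subset of $\operatorname{supp}d$ gives a vector $e'\ne\mathbf 0$ with $Ae'=\mathbf 0$. It is supported on the corresponding variables, and its nonzero entries have the same signs as those of $e$. A short step along $e'$ is feasible, and (8) shows that $g^\top e'<0$. These variables therefore form an improving set.

For a piece $G\subseteq[m]$, put

$$c^t_G(x,g)=\|e\|_1\sum_F\operatorname{dist}(d,D\setminus O^t_F),$$

where $F$ ranges over the sets whose corresponding variables form $G$. Put $c^t_G=0$ if $e=\mathbf 0$. These scores are continuous because the sum is bounded. Give each ranking quota 1. If $t$ is active, its top piece has a positive score and thus comes from a set $F$ with $d\in O^t_F$. By (S1) and (S2), every output at a non-optimal state contains an improving set. □

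It is convenient to smooth the vectors. Choose $\epsilon>0$ smaller than the distance from $\mathbf 0$ to $\operatorname{conv}\{v_i:i\in S\}$ for every unbalanced $S$. Let $B_i$ be the open ball of radius $\epsilon$ around $v_i$, and let $B_S=\bigcup_{i\in S}B_i$. Then

$$\mathbf 0\in\operatorname{conv}B_S\quad\Longrightarrow\quad S\text{ is balanced.}\tag{9}$$

Let $\mu_d$ be the mixture of the uniform distributions on the $B_i$ with weights $d_i$. It has a density and mean $\mathbf 0$.

### 4.2 Selection by Repeated Splitting

The following construction is the recursion of Yao and Yao [19], with means in place of medians.

**Lemma 7.** *For $1\le p\le k+1$ there is a selector of length $2^{k+1-p}$.*

*Proof.* For each sign sequence $\omega$ of length $j\le k+1-p$, we construct an open convex cone $K_\omega\subseteq\mathbb R^k$ and a surjective linear map $P_\omega:\mathbb R^k\to\mathbb R^{k-j}$. Both depend on $d$, and they satisfy

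$$\mu_d(K_\omega)>0,\qquad\int_{K_\omega}P_\omega v\,d\mu_d(v)=\mathbf 0 .\tag{10}$$

For the empty sequence, take $\mathbb R^k$ and the identity. Given $\omega$, let $\alpha(v)$ be the last coordinate of $P_\omega v$, and put $K_{\omega\pm}=K_\omega\cap\{\pm\alpha>0\}$. Both parts have positive measure, because $\alpha\ne0$ almost everywhere and its integral over $K_\omega$ vanishes.

The vector $a=\int_{K_{\omega+}}P_\omega v\,d\mu_d$ has a positive last coordinate. Let both $P_{\omega+}$ and $P_{\omega-}$ be $P_\omega$ followed by the projection along $a$ onto the first $k-j-1$ coordinates. This preserves (10). By induction and dominated convergence, all these linear maps depend continuously on $d$.

For $\omega$ of length $k+1-p$, let $O^\omega_F$ consist of all $d$ such that $F\subseteq\operatorname{supp}d$ and there are $u_1,\dots,u_p\in B_F\cap K_\omega$ with $\mathbf 0$ in the interior of $\operatorname{conv}\{P_\omega u_1,\dots,P_\omega u_p\}\subseteq\mathbb R^{p-1}$. These sets are open and satisfy (S1).

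Every $\omega$ is active at every $d$. For $p=1$ this is immediate from (10). For $p>1$, draw an infinite independent sequence from $\mu_d$ conditioned on $K_\omega$, and apply $P_\omega$. The image distribution has a density and mean $\mathbf 0$, so $\mathbf 0$ is interior to the convex hull of its support. Almost surely, the images are dense in this support and any $p-1$ of them are linearly independent. By Carathéodory's theorem, some $p$ of them then contain $\mathbf 0$ in the interior of their convex hull.

To verify (S2), let $S$ be the union of the chosen sets. We show by backward induction that $K_\omega\cap\ker P_\omega\cap\operatorname{conv}B_S$ is non-empty for all $\omega$. For the longest sequences this holds by definition. Let $u_+$ and $u_-$ be such points for $\omega+$ and $\omega-$. Then $P_\omega u_+$ is a positive multiple of $a$, and $P_\omega u_-$ is a negative multiple. Some convex combination of $u_+$ and $u_-$ is therefore a suitable point for $\omega$. For the empty sequence we get $\mathbf 0\in\operatorname{conv}B_S$, and (9) applies. □

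### 4.3 Selection by Frequent Averages

Lemma 7 subtracts $p$ from the exponent, whereas (3) requires a division by $p$. We obtain it by letting each piece imitate a target vector, namely an average of at most $p$ normalized vectors. Suitable targets can be recognized from small samples. This will allow all rankings to agree on a short list of them.

Let $k\ge2$ and $p\le k$. Put

$$\delta=\frac1{4k^2},\qquad W=(17k^4)^k,\qquad\kappa=\frac{W^{1/p}}{\delta},\qquad h=\lceil p\kappa\rceil .$$

Apply John's theorem to the norm $\theta\mapsto\int|\theta^\top v|\,d\mu_d$. It gives a symmetric positive definite matrix $T_d$ with

$$\|\theta\|/\sqrt k\ \le\int|\theta^\top T_dv|\,d\mu_d\ \le\ \|\theta\|\qquad\text{for all }\theta .$$

Since the John ellipsoid is unique, $T_d$ depends continuously on $d$. Summing the upper bound over the coordinate vectors shows that $\int\|T_dv\|\,d\mu_d\le k$.

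For $v\ne\mathbf 0$, write $u_d(v)=T_dv/\|T_dv\|$. Draw $v$ from $\mu_d$ reweighted in proportion to $\|T_dv\|$, and let $u=u_d(v)$. Then $\mathbb Eu=\mathbf 0$, and $\mathbb E|\theta^\top u|\ge k^{-3/2}\ge4\delta$ for every unit vector $\theta$. The positive part of $\theta^\top u$ thus has mean at least $2\delta$, which implies

$$\Pr[\theta^\top u\ge\delta]\ge\delta .\tag{11}$$

Let $\Gamma$ be the grid of mesh $1/(8k^3)$ in $[-1,1]^k$, and let $X$ be the grid point nearest to $u$. Then $\|X-u\|\le\delta/(4\sqrt k)$. The distribution of $X$ depends continuously on $d$, because the boundaries of the rounding cells meet the unit sphere in null sets. Sums of at most $p$ grid points take at most $(16pk^3+1)^k\le W$ values. Hence the set $Y$ of averages of between $1$ and $p$ grid points, with repetitions allowed, has at most $pW$ elements.

A *sample* is a sequence of $ph$ independent copies of $X$. For $y\in Y$, let $\varphi_d(y)$ be the probability that $y$ is an average of at most $p$ terms of a sample. This is a continuous function of $d$.

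A *certificate* is a tuple $Z$ of $2k(k+1)$ points of $Y$ whose convex hull contains the ball of radius $\delta/(2\sqrt k)$ around $\mathbf 0$. The set $\mathcal Z$ of certificates does not depend on $d$. Put $\psi_d(Z)=\min_{y\in Z}\varphi_d(y)$.

**Lemma 8.** *For each $d\in D$ there is a certificate $Z$ with $\psi_d(Z)\ge1/4$.*

*Proof.* Fix a unit vector $\theta$, and let $E$ be the set of grid points whose scalar product with $\theta$ is at least $\delta/2$. By (11), $\Pr[X\in E]\ge\delta$. For independent copies $X_1,X_2,\dots$ of $X$, put

$$M(j)=\max_\zeta\ \Pr[X_1,\dots,X_j\in E,\ X_1+\dots+X_j=\zeta].$$

Then $M(0)=1$ and $M(p)\ge\delta^p/W=\kappa^{-p}$. The maximum of $\kappa^jM(j)$ over $0\le j\le p$ is therefore attained at some $j\ge1$. For this $j$,

$$M(j-i)\le\kappa^iM(j)\qquad(0\le i\le j).$$

(This step resembles the passage to a spread family in proofs of the sunflower lemma [1].) Let $\zeta$ attain $M(j)$.

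Arrange $jh$ terms of a sample in $j$ rows of length $h$. Let $N$ count the ways to take one term from each row so that all terms lie in $E$ and sum to $\zeta$. Then $\mathbb EN=h^jM(j)$. Two choices that coincide in exactly $i$ rows both succeed with probability at most $M(j)M(j-i)$. Hence

$$\mathbb EN^2\le\sum_{i=0}^j\binom jih^{2j-i}M(j)M(j-i)\le(1+\kappa/h)^j(\mathbb EN)^2\le e\,(\mathbb EN)^2 .$$

By the Cauchy–Schwarz inequality, $\Pr[N>0]\ge1/e$. Thus $y=\zeta/j$ satisfies $\varphi_d(y)\ge1/4$ and $\theta^\top y\ge\delta/2$.

As $\theta$ was arbitrary, the convex hull of $\{y:\varphi_d(y)\ge1/4\}$ contains the ball of radius $\delta/2$. Apply Carathéodory's theorem to each of the $2k$ points where the boundary of this ball meets a coordinate axis. Together, the resulting points form the required certificate. □

The next proof selects the first elements of a set in a random order, an idea familiar from min-wise hashing [4]. It ends with a standard refinement of open covers from dimension theory (compare [14]).

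**Lemma 9.** *There are an integer $n_0\le k^{O(1)}W^{1/p}$ and open sets $V_{a,Z}\subseteq D$, for $a\in[n_0]$ and $Z\in\mathcal Z$, with the following properties. They cover $D$, they are pairwise disjoint for fixed $a$, and $\psi_d(Z)>0$ for all $d\in V_{a,Z}$.*

*Proof.* Put $J=\lceil\log_2|\mathcal Z|\rceil+2$, $\alpha_j=j/(4J)$ and $N=\lfloor32J^2\ln(2|Y|)\rfloor+1$. Both $J$ and $N$ are $k^{O(1)}$.

From $N$ samples, form the empirical estimate $\hat\varphi$ of $\varphi_d$ and the sets

$$H_j=\Bigl\{Z\in\mathcal Z:\ \min_{y\in Z}\hat\varphi(y)\ge\alpha_j+\frac1{8J}\Bigr\},\qquad0\le j<J .$$

Each $H_j$ is determined by $j$ and by $Nph$ grid points. All sets that can arise in this way, for any $d$, therefore belong to one family $\mathcal H$ with $|\mathcal H|\le J|\Gamma|^{Nph}$. Put $b_0=\lfloor2\log_2|\mathcal H|\rfloor+1$ and $n_0=Jb_0$. Then $n_0\le k^{O(1)}W^{1/p}$.

There is a linear order on $\mathcal Z$ with the following property:

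$(**)$ If $H\subseteq H'$ belong to $\mathcal H$ and $|H|\ge|H'|/2>0$, then the first element of $H$ has fewer than $b_0$ predecessors in $H'$.

Indeed, a random order violates this for a given pair with probability at most $2^{-b_0}<|\mathcal H|^{-2}$. Fix such an order.

Let $U_Z$ consist of all $d$ for which there is a $j\in[J-1]$ such that $\psi_d(Z)>\alpha_j$ and fewer than $b_0$ predecessors $Z'$ of $Z$ have $\psi_d(Z')\ge\alpha_j$. This set is open, since the inequalities $\psi_d(Z)>\alpha_j$ and $\psi_d(Z')<\alpha_j$ persist under small changes of $d$. For given $d$ and $j$, at most $b_0$ certificates qualify. Each $d$ thus lies in at most $n_0$ of the sets $U_Z$.

We claim that each $d$ lies in at least one of them. By Hoeffding's inequality, some outcome of the $N$ samples has $|\hat\varphi-\varphi_d|<1/(8J)$ throughout $Y$. For this outcome,

$$H_j\subseteq\{\psi_d>\alpha_j\}\subseteq\{\psi_d\ge\alpha_j\}\subseteq H_{j-1}\qquad(1\le j<J).$$

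By Lemma 8, $H_{J-1}$ is non-empty. Since $2^{J-1}>|\mathcal Z|$, some $j\in[J-1]$ has $|H_j|\ge|H_{j-1}|/2$. If $Z$ is the first element of $H_j$, then $(**)$ shows that $d\in U_Z$.

Finally, sort the numbers $\operatorname{dist}(d,D\setminus U_Z)$, $Z\in\mathcal Z$, in decreasing order and append zeros. Let $d\in V_{a,Z}$ if the $a$-th number is strictly larger than the next one and $Z$ comes first, in the fixed order, among the certificates with the $a$ largest numbers. These sets are open, they are disjoint for fixed $a$, and $V_{a,Z}\subseteq U_Z$. Taking $a$ to be the number of positive entries shows that they cover $D$. □

**Lemma 10.** *There is a selector of length $2k(k+1)\,n_0$.*

*Proof.* The index $t$ ranges over the pairs $(a,i)$ with $a\in[n_0]$ and $i\in[2k(k+1)]$. Let $O^{a,i}_F$ consist of all $d$ with $F\subseteq\operatorname{supp}d$ for which there is a certificate $Z$ such that

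- $d\in V_{a,Z}$, and
- the $i$-th point of $Z$ has distance less than $\delta/(2\sqrt k)$ from $\operatorname{conv}u_d(B_F\setminus\{\mathbf 0\})$.

These sets are open and satisfy (S1).

Given $d$, choose $a$ and $Z$ with $d\in V_{a,Z}$. Every point $y$ of $Z$ has $\varphi_d(y)>0$, so it is an average of at most $p$ values that $X$ takes with positive probability. It therefore lies within $\delta/(4\sqrt k)$ of $\operatorname{conv}u_d(B_F\setminus\{\mathbf 0\})$ for some $F\subseteq\operatorname{supp}d$ with $|F|\le p$. Hence all pairs $(a,i)$ with this $a$ are active.

Let $S$ be a union as in (S2). Since $Z$ is the only certificate with $d\in V_{a,Z}$, every point of $Z$ has distance less than $\delta/(2\sqrt k)$ from $\operatorname{conv}u_d(B_S\setminus\{\mathbf 0\})$. By the definition of a certificate, this convex set meets every open half-space bounded by a hyperplane through $\mathbf 0$. It therefore contains $\mathbf 0$. Applying $T_d^{-1}$ and rescaling the coefficients gives $\mathbf 0\in\operatorname{conv}B_S$, and (9) applies. □

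Lemmas 6, 7 and 10 together give the upper bounds in (2) and (3).

**Theorem 2.** *For $1\le p\le k+1$ we have $q(k,p)\le p\,2^{k+1-p}$. For $k\ge2$ and $1\le p\le k$ we have*

$$q(k,p)\le k^{O(1)}\,(17k^4)^{k/p}.$$

By Lemma 1, all these policies are induced by sparse witnesses of suboptimality.

## 5 Concluding Remarks and Open Questions

Theorems 1 and 2 determine $\ln q(k,p)$ up to logarithmic factors for $p$ up to about $\sqrt k/\ln k$. Working sets of polynomial size are impossible throughout this range, and they are possible when $p$ is any fixed fraction of $k$. We have no matching lower bound in between. The proof of Lemma 5 spends a separate position on each word of a piece, and this is what confines it to $p<\sqrt k$. It would be interesting to know whether the lower bound in (3) extends to all $p\le k$.

Our lower bounds concern deterministic guarantees that must survive arbitrary ties or arbitrarily small errors. They do not cover policies that sample their pieces at random. They also exploit the degenerate vertex $x=\mathbf 0$, which is the usual starting point in SVM training. Under non-degeneracy assumptions, much smaller working sets may suffice.

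Finally, the policies of Section 4 need a projection onto the feasibility region, and we have not analyzed their speed of convergence. For small $k$, one may ask whether $2^{O(k)}$ rankings of single variables can match the convergence rate of the jointly selected working sets in [12].

## References

1. R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.
2. J. Arias-de-Reyna, K. Ball, and R. Villa. Concentration of the distance in finite dimensional normed spaces. *Mathematika*, 45:245–252, 1998.
3. A. Beck, E. Pauwels, and S. Sabach. Primal and dual predicted decrease approximation methods. *Mathematical Programming*, 167:37–73, 2018.
4. A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60:630–659, 2000.
5. R.-E. Fan, P.-H. Chen, and C.-J. Lin. Working set selection using second order information for training support vector machines. *Journal of Machine Learning Research*, 6:1889–1918, 2005.
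6. T. Joachims. Making large scale SVM learning practical. In *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1998.
7. S. S. Keerthi, S. Shevade, C. Bhattacharyya, and K. Murthy. Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13:637–649, 2001.
8. J. Lehec. On the Yao-Yao partition theorem. *Archiv der Mathematik*, 92:366–376, 2009.
9. N. List. Convergence of a generalized gradient selection approach for the decomposition method. In *Proceedings of ALT*, 2004.
10. N. List. Generalized SMO-style decomposition algorithms. In *Proceedings of COLT*, 2007.
11. N. List and H. U. Simon. A general convergence theorem for the decomposition method. In *Proceedings of COLT*, 2004.
12. N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007.
13. A. Manno, L. Palagi, and S. Sagratella. A class of parallel decomposition algorithms for SVMs training. Technical Report 17/2014, DIAG, Sapienza Università di Roma, updated 2015.
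14. P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society*, 71:619–622, 1965.
15. E. Roldán-Pensado and P. Soberón. An extension of a theorem of Yao and Yao. *Discrete & Computational Geometry*, 51:285–299, 2014. arXiv:1112.5737.
16. B. Schölkopf and A. J. Smola. *Learning with Kernels*. MIT Press, 2002.
17. H. U. Simon. On the complexity of working set selection. In *Proceedings of ALT*, 2004.
18. P. Tseng and S. Yun. A coordinate gradient descent method for linearly constrained smooth optimization and support vector machines training. *Computational Optimization and Applications*, 47:179–206, 2010.
19. A. C. Yao and F. F. Yao. A general approach to $d$-dimensional geometric queries. In *Proceedings of STOC*, pages 163–168, 1985.
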